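\documentclass[reqno]{amsart}
\usepackage{amssymb}
\def\R{{\mathbb{R}}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title[G\^ateaux differentiable terminal functions]{Pontryagin principle and envelope theorem with G\^ateaux differentiable terminal functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the Hadamard differentiability of the terminal functions in the Pontryagin principle of Blot and Yilmaz can be replaced by continuity and G\^ateaux differentiability. The principle can then fail. Suppose that the state space is a separable Banach space and that at most one equality constraint is not Hadamard differentiable. We prove that the pairs (initial state, levels of the equality constraints) at which it fails lie on countably many Lipschitz hypersurfaces. With two such equality constraints, it can fail for almost every pair in an open set. For problems of Mayer without terminal constraints, we characterize the processes at which it never fails. Under normality and the same restriction on the equalities, we prove the envelope formula wherever a solution exists and the value is G\^ateaux differentiable with respect to the pair.
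\end{abstract}
\maketitle

\section{Introduction}
This paper concerns the problems of Bolza
\[
({\mathcal B},\xi_0,c)
\left\{
\begin{array}{cl}
{\rm Maximize} & J(x,u):=\int_0^T f^0(t,x(t),u(t))dt + g^0(x(T)) \\
{\rm subject \; to} & x \in PC^1([0,T], \Omega),\ u \in NPC_R^0([0,T], U)\\
& \underline{d}x(t) = f(t,x(t), u(t)), \ x(0) = \xi_0\\
& g^\alpha(x(T)) \geq 0 \quad (1\le\alpha\le m)\\
& h^\beta(x(T)) = c_\beta \quad (1\le\beta\le q),
\end{array}\right.
\]
where $\Omega$ is open in a Banach space. The value of the problem is denoted by $V[\xi_0,c]$.

Blot and Yilmaz \cite{BY2} prove the Pontryagin principle and an envelope theorem when the terminal functions $g^\alpha$, $h^\beta$ are Hadamard differentiable at the optimal end point. They use G\^ateaux differentials for the vector field away from the optimal trajectory, and in their qualification conditions. It is natural to ask what remains true when the terminal functions too are only G\^ateaux differentiable. The obstacle is that a G\^ateaux differential describes a function along straight lines, whereas needle variations move the end point along curves.

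We answer this question for continuous terminal functions. The principle can fail, and the extent of the failure depends on the number of \emph{equality} constraints which are not Hadamard differentiable.
\begin{itemize}
\item If there is at most one, and the state space is separable, the principle holds for all $(\xi_0,c)$ outside countably many Lipschitz hypersurfaces. The criterion and all the inequality constraints may be merely G\^ateaux differentiable. No controllability, qualification or regularity of $V$ is assumed (Theorem \ref{thA}).
\item If there are two, the principle can fail for almost every $(\xi_0,c)$ in an open set, even for a polynomial system with a linear criterion (Theorem \ref{thB}).
\end{itemize}
We also give exact answers at a prescribed $(\xi_0,c)$ in two situations: processes with a solid cone of variations (Theorem \ref{thC}), and problems of Mayer without terminal constraints (Theorem \ref{thD}). The same method gives envelope formulas at points of differentiability of $V$, under qualification conditions (Theorem \ref{thE}).

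The closest earlier works are \cite{BY2} and its predecessors \cite{BY,Mi}. In static optimization, G\^ateaux differentials are known to suffice when there are only inequalities \cite{Bl,Yi}. With equalities, the rules of \cite{Ha,Bl,Yi} use Fr\'echet or Hadamard differentials. The nonsmooth principles of \cite{Io,Su} rest on Lipschitz conditions or on approximations which are uniform with respect to the direction. Ekeland's surjection theorem \cite{Ek} uses G\^ateaux differentials, but needs bounded right inverses on a whole neighborhood. Perturbing the constraints to obtain generic conclusions is classical \cite{Cl,SR}. There a multiplier rule always holds, and genericity yields normality or nondegeneracy. Here it yields the multiplier rule itself. We know of no earlier result of this kind for G\^ateaux differentiable data.

The proofs borrow three classical ideas: Osgood's category argument \cite{Os}, the covering of sets with a missing cone by Lipschitz graphs (\cite[Chapter IX]{Sa}, \cite{Za}), and the singular maps of Whitney \cite{Wh} and Kaufman \cite{Ka}.

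Section 2 is devoted to the Pontryagin principles. Its first three subsections contain the setting and the statements, and the others contain the proofs. In Section 3 we state and prove the envelope theorem.

\section{Pontryagin principles}
\subsection{Setting}
Let $E$ be a real Banach space, $\Omega\subset E$ an open set, $U$ a Hausdorff space, and $m,q\ge0$. As in \cite{BY2}, the controls are piecewise continuous, right-continuous on $[0,T[$ and left-continuous at $T$. The states are piecewise $C^1$, and $\underline d$ is the corresponding one-sided derivative. A \emph{process} is a pair $(x,u)$ which satisfies the state equation. The problem is \emph{of Mayer} when $f^0=0$.

A map $\phi$ is G\^ateaux differentiable at $\xi$ when $(\phi(\xi+sv)-\phi(\xi))/s$ tends to $D_G\phi(\xi)v$ as $s\to0+$ for every $v$, where $D_G\phi(\xi)$ is linear and bounded. It is Hadamard differentiable when $(\phi(\xi+sv')-\phi(\xi))/s$ has this limit as $(s,v')\to(0+,v)$.

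We put $\hat E:=\R\times E$, $\hat f:=(f^0,f)$ and $h:=(h^1,\dots,h^q)$. Elements of $\hat E$ are written $\hat v=(v^0,v)$. Let $(x_0,u_0)$ be an admissible process.

\smallskip\noindent{\bf Condition on the integrand and the vector field.}
\begin{itemize}
\item[\bf(F)] $\hat f$ is continuous on $[0,T]\times\Omega\times U$. Its partial G\^ateaux differential $D_{G,2}\hat f$ exists everywhere and is bounded on compact sets.
\end{itemize}
{\bf Conditions on the terminal functions.}
\begin{itemize}
\item[\bf(T1)] Each $g^\alpha$ $(0\le\alpha\le m)$ and each $h^\beta$ is continuous near $x_0(T)$ and G\^ateaux differentiable at $x_0(T)$.
\item[\bf(T2)] At most one of the $h^\beta$ is not Hadamard differentiable at $x_0(T)$.
\end{itemize}
Condition (F) is assumed throughout. It consists of the assumptions of \cite[Theorem 2.1]{BY2} on $\hat f$, without those on Fr\'echet differentials.

A \emph{multiplier} of $(x_0,u_0)$ is a triple $(\lambda,\mu,p)$, where $(\lambda,\mu)\in\R_+^{1+m}\times\R^q$ is nonzero and $p:[0,T]\to E^*$ is Lipschitz, with the following properties. We write $\hat p:=(\lambda_0,p)$ and $A(t):=D_{G,2}\hat f(t,x_0(t),u_0(t))$.
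\begin{itemize}
\item[(S$\ell$)] $\lambda_\alpha g^\alpha(x_0(T))=0$ for $1\le\alpha\le m$.
\item[(TC)] $p(T)=\sum_{\alpha=0}^m\lambda_\alpha D_Gg^\alpha(x_0(T))+\mu\cdot D_Gh(x_0(T))$.
\item[(AE)] $p(t)v=p(T)v+\int_t^T\hat p(\tau)A(\tau)v\,d\tau$ for all $t\in[0,T]$, $v\in E$.
\item[(MP)] $\hat p(t)\hat f(t,x_0(t),\zeta)\le \hat p(t)\hat f(t,x_0(t),u_0(t))$ for all $t\in[0,T]$, $\zeta\in U$.
\end{itemize}
The Pontryagin principle is the assertion that a multiplier exists. When $A$ is piecewise continuous, as in \cite{BY2}, (AE) is the usual adjoint equation in $PC^1$.

The map $A$ is bounded. Each $A(\cdot)v$ is strongly measurable, as a pointwise limit of difference quotients. Picard iteration therefore gives the resolvent $R(t,\tau)\in\mathcal L(\hat E,\hat E)$ of the equation $\hat y'=A(t)y$, understood in integral form. Let $\hat K$ be the convex cone, containing $0$, generated by the vectors
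\begin{equation}\label{needle}
R(T,t)\big[\hat f(t,x_0(t),\zeta)-\hat f(t,x_0(t),u_0(t))\big],\qquad 0<t<T,\ \zeta\in U,
\end{equation}
and let $K$ be its projection on $E$. By variation of constants, (AE) means $\hat p(t)=\hat p(T)R(T,t)$. Then (MP) means $\hat p(T)\le0$ on $\hat K$; the times $0$ and $T$ are covered by continuity.

We call $(x_0,u_0)$ \emph{solid} when the closure of $\hat K-(\R_+\times\{0\})$ has an interior point in $\hat E$. If $\dim E<\infty$, this means that $K$ spans $E$. For a problem of Mayer, it means that $\overline K$ has an interior point.

\subsection{The principle outside a small set of data}
A \emph{Lipschitz hypersurface} in a Banach space $Y$ is a set $\{y+\phi(y)e:y\in Y_0\}$, where $Y_0$ is a closed hyperplane through $0$, $e\notin Y_0$, and $\phi:Y_0\to\R$ is Lipschitz. We call a set \emph{sparse} when countably many Lipschitz hypersurfaces cover it. A sparse set is meager. In $\R^n$ it has Hausdorff dimension at most $n-1$, and in $\R$ it is countable.

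\begin{theorem}\label{thA}
\begin{itemize}
\item[(i)] Let $E\neq\{0\}$ be separable. The set of the $(\xi_0,c)$ for which $(\mathcal B,\xi_0,c)$ has a solution that satisfies (T1) and (T2) and has no multiplier is sparse in $E\times\R^q$.
\item[(ii)] Let $E$ be arbitrary, $q\ge1$, and fix $\xi_0$. The set of the $c$ for which $(\mathcal B,\xi_0,c)$ has a solid solution that satisfies (T1) and (T2) and has no multiplier is sparse in $\R^q$. When $q=2$, this remains true without (T2).
\end{itemize}
\end{theorem}

The exceptional set in (i) can contain a piece of smooth hypersurface, even without terminal constraints (Example \ref{ex}). The next theorem shows that (T2) cannot be dropped in (i), nor in (ii) when $q=3$.

\begin{theorem}\label{thB}
There is a continuous map $h:\R^{24}\to\R^2$, G\^ateaux differentiable at every point, with the following properties. Both problems below are of Mayer, with a linear criterion, with $m=0$ and with a cube as control set.
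\begin{itemize}
\item[(i)] Impose $h(x(T))=c$. For a suitable polynomial vector field, there is a nonempty open set of pairs $(\xi_0,c)$ in which, outside a meager Lebesgue null set, the problem has solutions and none of them has a multiplier.
\item[(ii)] Take the system $\underline dx=u$, all of whose processes are solid, and $\xi_0=0$. Add to $h$ a suitable polynomial third component. Then the same conclusion holds for all $c\in\,]0,1[^3$ outside a meager Lebesgue null set.
\end{itemize}
\end{theorem}

\subsection{The principle for prescribed data}
\begin{theorem}\label{thC}
A solution $(x_0,u_0)$ which satisfies (T1) has a multiplier in each of the following cases.
\begin{itemize}
\item[(a)] All the terminal functions are Hadamard differentiable at $x_0(T)$.
\item[(b)] The solution is solid and $q=0$.
\item[(c)] The solution is solid, $q=1$, and all the $g^\alpha$ are Hadamard differentiable at $x_0(T)$.
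\end{itemize}
For every other choice of $m$, of $q$, and of the terminal functions which are required to be Hadamard differentiable, there is a finite-dimensional problem with a solid solution that satisfies (T1) and has no multiplier.
\end{theorem}

Case (a) is the principle of \cite{BY2}, up to the routine weakening (F). We include it to complete the list.

For $0\in S\subset E$, let $\mathcal T(S)$ be the contingent cone of $S$ at $0$. It is the set of the limits of the sequences $(v_i)$ such that $s_iv_i\in S$ for some $s_i\to0+$. We shall see that there is a largest closed cone $P$, not necessarily convex, such that
\[
\mathcal T(S\cap P)=P.
\]
We denote it by $\mathcal G(S)$.

\begin{theorem}\label{thD}
Let $f^0=0$ and $m=q=0$. Let $(x_0,u_0)$ be a process starting at $\xi_0$, and let $S$ be the closure of the set of the $x(T)-x_0(T)$, where $(x,u)$ ranges over the processes starting at $\xi_0$.
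\begin{itemize}
\item[(i)] A form $\ell\in E^*$ is the G\^ateaux differential at $x_0(T)$ of a continuous criterion $g^0$ for which $(x_0,u_0)$ is a solution if and only if $\ell\le0$ on $\mathcal G(S)$.
\item[(ii)] The process has a multiplier for every such criterion if and only if $K$ is contained in the closed convex hull of $\mathcal G(S)$.
\end{itemize}
\end{theorem}

Lemma \ref{var} below gives $K\subset\mathcal T(S)$. If $S$ is convex then $\mathcal G(S)=\mathcal T(S)$, so the condition in (ii) holds, whether or not the process is solid.

\subsection{Directions in which the value increases}
In this subsection, $(x_0,u_0)$ is a solution for the data $\theta:=(\xi_0,c)$, and it satisfies (T1). The first lemma uses only (F). For $(\eta,\hat k)\in E\times\hat K$ we put
\begin{equation}\label{v}
\hat v=\hat v(\eta,\hat k):=R(T,0)(0,\eta)+\hat k.
\end{equation}
For fixed $\hat k$, the map $\eta\mapsto v$ is an affine homeomorphism of $E$, because the linearized equation can be solved backwards.

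\begin{lemma}\label{var}
Let $\hat k_1,\dots,\hat k_n\in\hat K$. For $(\eta,a)$ near $0$ in $E\times\R^n_+$ there is a process $(x,u)$ with $x(0)=\xi_0+\eta$, equal to $(x_0,u_0)$ when $(\eta,a)=0$, with the following properties. The map $\hat X(\eta,a):=(\int_0^Tf^0(t,x,u)dt,\,x(T))$ is Lipschitz, and for every $\eta\in E$,
\[
\frac{\hat X(s\eta',sa)-\hat X(0,0)}{s}\longrightarrow\hat v\Big(\eta,\sum_ia_i\hat k_i\Big)\quad\text{as }(s,\eta')\to(0+,\eta),
\]
uniformly for bounded $a$.
\end{lemma}

\begin{proof}
We may suppose that $\hat k_i=R(T,t_i)\hat b_i$ is the vector \eqref{needle} associated with $(t_i,\zeta_i)$. We use the needle variations of \cite{BY2,Mi}. Thus $u^a=\zeta_i$ on $[t_i',t_i'+a_i[$, where $t'_i:=t_i+\sum_{j<i,\,t_j=t_i}a_j$, and $u^a=u_0$ elsewhere. These controls take their values in one compact set $U_0$.

A convergent sequence together with its limit is compact. So (F) gives a bound for $D_{G,2}\hat f$ when the state is near $x_0([0,T])$ and the control is in $U_0$. Hence $\hat f$ is Lipschitz in the state, with some constant $C$, on a tube around $x_0$. The controls $u^a$ and $u^{a'}$ differ on a set of measure $O(|a-a'|)$. Gronwall's lemma now gives the existence of the processes, and their Lipschitz dependence on $(\eta,a)$ in the uniform norm. It therefore suffices to prove the limit for fixed $a$ and for $\eta'=\eta$.

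Let $x_s$ be the state associated with $(s\eta,sa)$. Let $\hat y_s(t)$ be the increment of the running cost and of the state at time $t$, divided by $s$. Then
\[
\hat y_s(t)=(0,\eta)+\int_0^t\frac{\hat f(\tau,x_0+sy_s,u_0)-\hat f(\tau,x_0,u_0)}{s}\,d\tau+j_s(t),
\]
where $j_s(t):=s^{-1}\int_0^t[\hat f(\tau,x_s,u^{sa})-\hat f(\tau,x_s,u_0)]d\tau$. The functions $j_s$ are uniformly bounded and tend pointwise to $j(t):=\sum_{t_i<t}a_i\hat b_i$.

Let $\hat y$ solve $\hat y(t)=(0,\eta)+\int_0^tAy\,d\tau+j(t)$. Replacing $y_s$ by $y$ in the integral above, and using dominated convergence, we get
\[
\|\hat y_s(t)-\hat y(t)\|\le C\int_0^t\|\hat y_s-\hat y\|d\tau+e_s(t),
\]
where $e_s\to0$ pointwise and boundedly. By Gronwall's lemma $\hat y_s(T)\to\hat y(T)$, which is the stated limit.
\end{proof}

Let $\phi:=(g^0,\dots,g^m,h)$. For $\varepsilon>0$, call an open set $O\subset E$ \emph{$\varepsilon$-regular} when there is $s_0>0$ such that
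\begin{equation}\label{reg}
|\phi(x_0(T)+sv)-\phi(x_0(T))-sD_G\phi(x_0(T))v|\le\varepsilon s
\end{equation}
for all $v\in O$ and $0<s\le s_0$. Let $W_\varepsilon$ be the union of the $\varepsilon$-regular sets.

From now on, $X$ is the space of the allowed perturbations of the initial state: \emph{either $X=E$, or $X=\{0\}$ and $(x_0,u_0)$ is solid.}

\begin{lemma}\label{baire}
\begin{itemize}
\item[(i)] Each $W_\varepsilon$ is open and dense in $E$.
\item[(ii)] Let $W\subset E$ be open and dense, $(\eta,\hat k)\in X\times\hat K$ and $\gamma>0$. There is $(\eta_1,\hat k_1)\in X\times\hat K$ such that $\hat v_1:=\hat v(\eta_1,\hat k_1)$ satisfies
\[
v_1\in W,\qquad\|\eta_1-\eta\|<\gamma,\qquad\|v_1-v\|<\gamma,\qquad v_1^0>v^0-\gamma.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Fix an open ball of $E$. For large $j$, the $v$ in this ball which satisfy \eqref{reg} for all $0<s\le1/j$ form a relatively closed set, since $\phi$ is continuous near $x_0(T)$. These sets cover the ball. By Baire's theorem, one of them has an interior point.

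(ii) If $X=E$, keep $\hat k$ and move $\eta$. If $X=\{0\}$, the closure of $\hat K-(\R_+\times\{0\})$ is convex with nonempty interior, so it is the closure of its interior. Hence, arbitrarily near $\hat k$, it contains a nonempty open subset of $\R\times W$. This subset contains a point $\hat k_1-(\sigma,0)$ with $\hat k_1\in\hat K$ and $\sigma\ge0$.
\end{proof}

Let $I:=\{0\}\cup\{\alpha\ge1:g^\alpha(x_0(T))=0\}$. With all the differentials taken at $x_0(T)$, put
\[
L^0\hat v:=v^0+D_Gg^0v,\qquad L^\alpha\hat v:=D_Gg^\alpha v\quad(\alpha\in I\setminus\{0\}),\qquad Mv:=D_Gh\,v.
\]
For $d\in\R$, we call $\theta'\in X\times\R^q$ a \emph{$d$-direction} when there are $s_0>0$ and a neighborhood $N$ of $\theta'$ in $X\times\R^q$ such that
\[
V[\theta+s\theta'']>V[\theta]+sd\qquad(\theta''\in N,\ 0<s\le s_0).
\]
The $d$-directions form an open set.

\begin{proposition}\label{main}
Suppose that $(x_0,u_0)$ has no multiplier with $\lambda_0=0$. Let $(\eta,\delta)\in X\times\R^q$ and $d\in\R$ satisfy
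\begin{equation}\label{dual}
d<p(0)\eta-\mu\cdot\delta\quad\text{for every multiplier with }\lambda_0=1,
\end{equation}
a condition which is void if there is no multiplier. Assume either (T2), or that $X=\{0\}$, $q=2$, $d=0$ and $\delta\ne0$. Then $(\eta,\delta)$ is a limit of $d$-directions.
\end{proposition}

\begin{proof}
Let $(e_\beta)$ be the canonical basis of $\R^q$. Under (T2), we number the constraints so that $h^2,\dots,h^q$ are Hadamard differentiable. In the other case, we make a linear change of coordinates in $\R^2$ so that $\delta=e_2$. Put $d_0:=d$, and $d_\alpha:=0$ for $\alpha\ge1$.

\smallskip\noindent{\bf 1st step: the linearized problem.}
Consider the convex cone
\[
\mathcal C:=\{((L^\alpha\hat k-\sigma_\alpha)_{\alpha\in I},Mk):\hat k\in\hat K,\ \sigma_\alpha\ge0\}\subset\R^I\times\R^q.
\]
The nonzero elements of its polar are exactly the parts $(\lambda,\mu)$ of the multipliers. Put $\hat v_*:=\hat v(\eta,0)$ and $z_*:=((d_\alpha-L^\alpha\hat v_*)_\alpha,\delta-Mv_*)$. For every multiplier, \eqref{dual} gives
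\[
(\lambda,\mu)\cdot z_*=\lambda_0d-p(0)\eta+\mu\cdot\delta<0.
\]
By separation in finite dimension, $z_*$ is interior to $\mathcal C$. So there are $\hat k\in\hat K$ and $\varepsilon_0\in\,]0,1/10[$ such that the vector \eqref{v} satisfies
\[
Mv=\delta,\qquad L^\alpha\hat v>d_\alpha+2\varepsilon_0\quad(\alpha\in I).
\]
Moreover $M(K)=\R^q$, since otherwise there would be a multiplier with $\lambda=0$. Choose $\hat k_\beta^\pm\in\hat K$ with $Mk^\pm_\beta=\pm e_\beta$. For $b\in\R^q$ put
\[
\hat\kappa(b):=\sum_\beta\big(\max(b_\beta,0)\hat k_\beta^++\max(-b_\beta,0)\hat k_\beta^-\big),\qquad\text{so that }M\kappa(b)=b.
\]

\smallskip\noindent{\bf 2nd step: two perturbations.}
By Lemma \ref{baire}, we can modify $(\eta,\hat k)$, keeping the strict inequalities, so that $v$ belongs to an $\varepsilon_0$-regular set $O$. Then choose $\varepsilon>0$ such that
\begin{equation}\label{box}
v+\kappa(b)\in O,\qquad L^\alpha(\hat v+\hat\kappa(b))>d_\alpha+2\varepsilon_0\qquad(b\in[-\varepsilon,\varepsilon]^q,\ \alpha\in I).
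\end{equation}
The size $\varepsilon$ may be much smaller than the error $\varepsilon_0$, so this is not yet enough to solve the equalities. If $q\ge1$, we apply Lemma \ref{baire} again, with the intersection of two translates of $W_{\varepsilon/4}$. We obtain $\varepsilon/4$-regular sets $O_\pm$ such that
\[
v+\kappa(\pm\varepsilon e_1)\in O_\pm.
\]
By compactness, \eqref{box} survives if this second modification is small enough. Put $\delta^*:=Mv$. The new pair $(\eta,\delta^*)$ is as close as we wish to the original $(\eta,\delta)$. We prove that it is a $d$-direction.

Apply Lemma \ref{var} to $\hat k$ and the $\hat k^\pm_\beta$. Let $x_{s,\eta',b}$ be the state which starts at $\xi_0+s\eta'$ and corresponds to the variation $s(\hat k+\hat\kappa(b))$. Put
\[
\Delta_{s,\eta'}(b):=s^{-1}\big(h(x_{s,\eta',b}(T))-c\big).
\]
This is continuous in $(s,b)$ for small $s>0$. As $(s,\eta')\to(0+,\eta)$, the normalized increment of $\hat X$ tends to $\hat v+\hat\kappa(b)$, uniformly in $b\in[-\varepsilon,\varepsilon]^q$. Hence, by \eqref{reg} and \eqref{box}, for $(s,\eta')$ near $(0+,\eta)$ all these processes satisfy the active inequalities and $J>V[\theta]+sd$. The inactive inequalities hold by continuity. This finishes the proof if $q=0$.

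To solve the equalities we use the Poincar\'e--Miranda theorem: a continuous map from a box of $\R^q$ into $\R^q$ has a zero if, for each $\beta$, its $\beta$-th component is nonpositive on one of the two $\beta$-th faces and nonnegative on the other.

\smallskip\noindent{\bf 3rd step: the equalities under (T2).}
Consider the thin box $Q:=[-\varepsilon,\varepsilon]\times[-\varepsilon',\varepsilon']^{q-1}$. Choose $\varepsilon'\in\,]0,\varepsilon[$ so small that $v+\kappa(b)\in O_\pm$ on its faces $b_1=\pm\varepsilon$. For $(s,\eta')$ near $(0+,\eta)$ we have
\[
\begin{array}{ll}
\pm(\Delta_{s,\eta'}(b)-\delta^*)_1\ge\varepsilon/2&\text{on the faces }b_1=\pm\varepsilon,\\[2pt]
\pm(\Delta_{s,\eta'}(b)-\delta^*)_\beta\ge\varepsilon'/2&\text{on the faces }b_\beta=\pm\varepsilon',\ \beta\ge2.
\end{array}
\]
The first line follows from the regularity of $O_\pm$. The second follows from Hadamard differentiability, which is uniform on compact sets of directions. So $\Delta_{s,\eta'}(Q)$ contains every $\delta'$ with $|\delta'-\delta^*|<\varepsilon'/2$. The corresponding process is admissible for the data $\theta+s(\eta',\delta')$, as required.

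\smallskip\noindent{\bf 4th step: the equalities when $X=\{0\}$, $q=2$ and $d=0$.}
Here we use the size of the variation as a second unknown. For $(b_1,\rho)\in[-\varepsilon,\varepsilon]\times[1/2,2]$,
\[
s^{-1}\big(h(x_{\rho s,0,b_1e_1}(T))-c\big)=\rho\,\Delta_{\rho s,0}(b_1e_1)=\rho\,(b_1e_1+\delta^*+\mathsf e).
\]
Uniformly as $s\to0+$, the error satisfies $|\mathsf e|\le\varepsilon_0+o(1)$, and $|\mathsf e|\le\varepsilon/4+o(1)$ when $b_1=\pm\varepsilon$. Since $\delta^*$ is close to $e_2$, the coordinate forms of the basis $(e_1,\delta^*)$ have norm at most $2$.

In this basis, for small $s$, the first coordinate of the displayed vector is at least $\varepsilon/5$ when $b_1=\varepsilon$, and at most $-\varepsilon/5$ when $b_1=-\varepsilon$. The second is at most $3/4$ when $\rho=1/2$, and at least $3/2$ when $\rho=2$. Hence every $\delta'$ in a fixed neighborhood of $\delta^*$ is attained. By the 2nd step with $\rho s$ in place of $s$, the corresponding process satisfies the inequalities and $J>V[\theta]$.
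\end{proof}

\subsection{Proofs of Theorems \ref{thA} and \ref{thC}}
\begin{proof}[Proof of Theorem \ref{thA}]
Take $X=E$ for (i) and $X=\{0\}$ for (ii). The space $Y:=X\times\R^q$ is separable and nonzero. We regard the exceptional set as a subset of $Y$, and we fix a countable dense subset $\Sigma$ of the unit sphere of $Y$.

Let $\theta$ be exceptional. By Proposition \ref{main}, its $0$-directions form a dense open subset of $Y$, and so do their opposites. Both sets are stable under positive dilations. So there are $e\in\Sigma$ and an integer $j\ge1$ such that
\begin{equation}\label{cone}
V[\theta+s\theta']>V[\theta]\qquad(\|\theta'-e\|\le1/j,\ 0<|s|\le1/j).
\end{equation}
Divide the exceptional set into countably many pieces of diameter at most $1/j$, on each of which $(e,j)$ is fixed. For one piece, choose $e^*\in Y^*$ with $\|e^*\|=e^*(e)=1$.

Let $\theta_1\ne\theta_2$ belong to this piece. Write $\theta_2-\theta_1=se+y$ with $y\in\ker e^*$, so that $|s|\le1/j$. If $\|y\|\le|s|/j$, then \eqref{cone} at $\theta_1$ and at $\theta_2$ gives $V[\theta_2]>V[\theta_1]>V[\theta_2]$, which is absurd. Hence $|s|<j\|y\|$. The piece is thus the graph of a real Lipschitz function on a subset of $\ker e^*$, and such a function has a Lipschitz extension to $\ker e^*$.
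\end{proof}

\begin{example}\label{ex}
On $\R^3$, let $r(x):=x_3-x_1^2-x_2^2$. For $i=1,2$, put $\phi_i(0):=0$ and
\[
\phi_i(x):=x_i\,\frac{r(x)^2}{r(x)^2+|x|^6}-|x|^2\qquad(x\ne0).
\]
The fraction lies in $[0,1]$ and tends to $1$ along every ray issuing from $0$. So $\phi_i$ is continuous and everywhere G\^ateaux differentiable, with $D_G\phi_i(0)v=v_i$. On the paraboloid $r=0$ we have $\phi_i=-|x|^2$.

Take $\underline dx=u\in[-1,1]^3$, $T=1$ and $\xi_0\in\,]-1,1[^3$. Consider the following problems, where the functions are evaluated at $x(1)$:
\begin{itemize}
\item[(1)] maximize $\phi_1$ subject to $r=0$;
\item[(2)] maximize $x_1$ subject to $\phi_1\ge0$ and $r=0$;
\item[(3)] maximize $x_1$ subject to $\phi_2=0$ and $r=0$.
\end{itemize}
In each of them, the constant control $-\xi_0$ gives a solid solution which ends at $0$. Condition (MP) forces $p=0$, and then (TC) forces $(\lambda,\mu)=0$. So there is no multiplier.

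Now take $\underline dx=(u_1,u_2,2x_1u_1+2x_2u_2)$ with $u\in[-1,1]^2$, and maximize $\phi_1(x(1))$ without constraints. The function $r$ is constant along trajectories. From any point of the paraboloid with $|x_1|,|x_2|<1$, a constant interior control leads to $0$ and is optimal. Condition (MP) at $t=1$ forces $\lambda_0=0$, so there is no multiplier. Thus the exceptional set of Theorem \ref{thA}(i) contains a piece of surface, and solidity cannot be dropped in Theorem \ref{thC}(b).
\end{example}

\begin{proof}[Proof of Theorem \ref{thC}]
Suppose that there is no multiplier. In case (b), Proposition \ref{main} with $X=\{0\}$ says that $0$ is a $0$-direction. This means $V[\theta]>V[\theta]$, which is absurd.

In case (a) we have $W_\varepsilon=E$ for all $\varepsilon$. The proof of Proposition \ref{main}, started from $(\eta,\delta)=0$ and $d=0$, then needs no perturbation and gives the same contradiction.

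In case (c), the cone $\mathcal C$ is the whole space. By Lemma \ref{baire}, there are $\hat k^\pm\in\hat K$ with $L^\alpha\hat k^\pm>0$ for $\alpha\in I$, with $\pm Mk^\pm>1$, and with $k^\pm\in W_{1/2}$. Consider the variations $s(a\hat k^++(1-a)\hat k^-)$, $0\le a\le1$, for small $s$. Since the $g^\alpha$ are Hadamard differentiable, all of them satisfy the inequalities and strictly increase $J$. The number $h(x(T))-c$ is continuous in $a$, negative at $a=0$ and positive at $a=1$. So one of these processes is admissible, a contradiction.

In every other case, either $q\ge1$ and some $g^\alpha$ is allowed to be merely G\^ateaux differentiable, or $q\ge2$ and some $h^\beta$ is. One of the problems (1), (2), (3) of Example \ref{ex} then applies. To reach the prescribed $m$ and $q$, add inequalities $1\ge0$, and new coordinates with $\underline dx_i=u_i\in[-1,1]$, $x_i(0)=0$ and the constraint $x_i(1)=0$.
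\end{proof}

\subsection{Proof of Theorem \ref{thD}}
We translate so that $x_0(T)=0$. Define closed cones by transfinite induction: $P_0:=E$, $P_{\gamma+1}:=\mathcal T(S\cap P_\gamma)$, with intersections at limit ordinals. They decrease, so they are eventually equal to a cone $G$ with $\mathcal T(S\cap G)=G$. By induction, every closed cone $P$ with $\mathcal T(S\cap P)=P$ lies in all the $P_\gamma$. Hence $\mathcal G(S)$ exists and equals $G$.

Let $g^0$ be a criterion as in (i), with differential $\ell$. By continuity, $g^0\le g^0(0)$ on $S$ near $0$. Suppose that $\ell>1$ on a nonempty bounded relatively open subset $N$ of $G$. For large $j$, the sets
\[
\{v\in N:\ g^0(sv)\ge g^0(0)+s\ \text{ for }0<s\le1/j\}
\]
are closed in the Baire space $N$, and they cover it. One of them contains a neighborhood, relative to $G$, of some point $v$. Since $v\in\mathcal T(S\cap G)$, there are $v_i\to v$ in $G$ and $s_i\to0+$ with $s_iv_i\in S$. Then $g^0(s_iv_i)>g^0(0)$ for large $i$, a contradiction. As $G$ is a cone, $\ell\le0$ on $G$.

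Conversely, let $\ell\le0$ on $G$. Let $C_{\gamma,j}$ be the closed set of the unit vectors $v\in P_\gamma$ such that
\[
\big\|v-\xi/\|\xi\|\big\|\ge1/j\quad\text{for all }\xi\in S\cap P_\gamma\text{ with }0<\|\xi\|\le1/j.
\]
Its points are at distance at least $1/j$ from the unit vectors of $P_{\gamma+1}$, hence from $C_{\gamma',j}$ for all $\gamma'>\gamma$. So $C_j:=\bigcup_\gamma C_{\gamma,j}$ is closed. A unit vector outside $G$ belongs to some $P_\gamma\setminus P_{\gamma+1}$, hence to some $C_j$.

The set $F:=\{0\}\cup\bigcup_j[0,1/j]\,C_j$ is closed, and $F\cap S=\{0\}$. Put $g^0(0):=0$ and
\[
g^0(\xi):=\ell\xi-\max(\ell\xi,0)\,\frac{{\rm dist}(\xi,F)}{{\rm dist}(\xi,F)+{\rm dist}(\xi,S)}\qquad(\xi\ne0).
\]
This function is continuous, and it is nonpositive on $S$. It equals $\ell$ on $F\cup G$, which contains an initial segment of every ray. So $D_Gg^0(0)=\ell$, and (i) is proved.

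A multiplier exists exactly when $\ell\le0$ on $K$. So (ii) follows from (i) and the bipolar theorem. \qed

\subsection{Proof of Theorem \ref{thB}}
We write $x=(z,y)\in\R^{23}\times\R$, and we put $w:=(z_1,z_2)$ and $r:=y-|w|^2$. Here $|w|$ is the Euclidean norm, while distances in $\R^{23}$ are taken in the maximum norm. The pair $(z,r)$ is a global smooth system of coordinates. The theorem rests on the following lemma.

\begin{lemma}\label{wild}
There are a compact set $B\subset[0,1]^{24}\cap\{w=0\}$ and a continuous map $h:\R^{24}\to\R^2$, of class $C^\infty$ outside $B$, such that:
\begin{itemize}
\item[(i)] at each point of $B$, $D_Gh$ exists and is the projection $x\mapsto w$;
\item[(ii)] $(h,r)(B)=[0,1]^3$;
\item[(iii)] $D:=(h,r)(\R^{24}\setminus B)$ is meager and Lebesgue null in $\R^3$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a smooth function $\vartheta:\R\to[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $]-2,2[$.

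\smallskip\noindent{\bf 1st step: a flat map from a Cantor set onto the cube.}
Let $Z\subset\R^{23}$ be the product of $\{0\}^2$ and of $21$ copies of the middle-thirds Cantor set. For $k\ge1$, let $Z_k\supset Z$ be the union of the $21$-dimensional cubes of generation $k$. They have side $3^{-k}$ and mutual distances at least $3^{-k}$.

The $k$-th ternary digits of a point $z\in Z$ take $2^{21}=128^3$ possible values. We code them bijectively by a vector $n_k(z)\in\{0,\dots,127\}^3$. The map
\[
\Phi=(\psi,\varphi):=\sum_{k\ge1}128^{-k}n_k:\ Z\longrightarrow[0,1]^2\times[0,1]
\]
is continuous and onto. Let $B:=\{x:z\in Z,\ r=\varphi(z)\}$.

Extend $n_k$ to a locally constant function on $N_k:=\{z:{\rm dist}(z,Z_k)<3^{-k}/2\}$. On $N_k$, let $\Phi_k=(\psi_k,\varphi_k)$ be the $k$-th partial sum of the series. Choose a smooth $\chi_k:\R^{23}\to[0,1]$, with support in $N_k$, which equals $1$ where ${\rm dist}(z,Z_k)\le3^{-k}/5$. Define the smooth functions
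\[
\sigma_k(x):=\chi_k(z)\,\vartheta\big(27^k(r-\varphi_k(z))/100\big),
\]
with $\sigma_k:=0$ when $z\notin N_k$. We have $\chi_k=1$ on $N_{k+1}$, and $200\cdot27^{-k-1}+128^{-k}<100\cdot27^{-k}$. Therefore
\begin{equation}\label{nest}
\sigma_{k+1}>0\ \Longrightarrow\ \sigma_k=1.
\end{equation}
The supports of the $\sigma_k$ shrink to $B$. Hence the map
\[
\tilde\Phi=(\tilde\psi,\tilde\varphi):=\sum_{k\ge1}128^{-k}\sigma_kn_k
\]
is continuous on $\R^{24}$, is a locally finite sum outside $B$, and equals $\Phi(z)$ on $B$.

Let $\bar z\in Z$. If $\|z-\bar z\|\le3^{-k}/5$ and $|r-\varphi(\bar z)|\le27^{-k}$, then $\sigma_k(x)=1$. So both $\tilde\Phi(x)$ and $\Phi(\bar z)$ lie in $\Phi_k(\bar z)+[0,128^{-k}]^3$. Since $128>3^4$, near the point of $B$ above $\bar z$ we obtain
\begin{equation}\label{flat}
\tilde\Phi(x)-\Phi(\bar z)=O\big(\|z-\bar z\|^4+|r-\varphi(\bar z)|^{4/3}\big).
\end{equation}

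\smallskip\noindent{\bf 2nd step: a cutoff.}
Put $\rho:=r-\tilde\varphi$, which vanishes on $B$. For $x\notin B$, let $k$ be the first index with $\sigma_k(x)<1$. If $z\in N_k$, then \eqref{nest} gives $|\tilde\varphi-\varphi_k|\le128^{1-k}\le27\cdot27^{-k}$. We use this in two ways.

First, if $z\in Z$ and $x\notin B$, then $\chi_k(z)=1$. So $|r-\varphi_k|>100\cdot27^{-k}$, and $\rho\ne0$.

Next, call $x$ \emph{transitional} if $\sigma_k(x)>0$ and $\chi_k(z)<1$ for some $k$. By \eqref{nest}, this $k$ is the first index with $\sigma_k(x)<1$. Then $|\rho|\le227\cdot27^{-k}$ and ${\rm dist}(z,Z)>3^{-k}/5$. So, with $C_0:=227\cdot125$, every transitional point belongs to the first of the two closed sets
\[
F_0:=\{|\rho|\le C_0\,{\rm dist}(z,Z)^3\},\qquad F_1:=\{|\rho|\ge2C_0\,{\rm dist}(z,Z)^3\}.
\]
By the first observation, $F_0\cap F_1=B$, and $\{\rho=0\}\setminus B$ lies in the interior of $F_0$. Choose a smooth function $\omega:\R^{24}\setminus B\to[0,1]$, equal to $0$ on $F_0\setminus B$ and to $1$ on $F_1\setminus B$.

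\smallskip\noindent{\bf 3rd step: approximation of the identity of $\R^2$ through curves.}
By concatenating Peano curves, take a continuous surjection $\Gamma:\R\to\R^2$ which vanishes on $]-\infty,0]$. For $\rho\ne0$, put $l(\rho):=(1+\log^2|\rho|)^{1/2}$. Let $\Gamma_\rho$ be the convolution of $\Gamma/(1+|\Gamma|^2/l(\rho)^2)^{1/2}$ with a fixed mollifier, rescaled to have its support in $[0,|\rho|]$. Then $\Gamma_\rho(\tau)$ is smooth in $(\rho,\tau)$, vanishes for $\tau\le0$, and has norm at most $l(\rho)$. Also $\Gamma_\rho\to\Gamma$ locally uniformly as $\rho\to0$.

For $a\in\R^2$, put
\[
\tau_0(a):=\min\{\tau\ge0:\Gamma(\tau)=a\},\qquad\tau^*_\rho(a):=\min_{\tau\ge0}\big(\tau+l(\rho)|\Gamma(\tau)-a|\big).
\]
The function $\tau^*_\rho(a)$ is continuous in $(\rho,a)$, is $l(\rho)$-Lipschitz in $a$, and is at most $\tau_0(a)$. As $\rho\to0$, the minimizers stay in $[0,\tau_0(a)]$ and can accumulate only in $\Gamma^{-1}(a)$. Hence $\tau^*_\rho(a)\to\tau_0(a)$.

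Choose a function $\tau_\rho(a)$, smooth on $(\R\setminus\{0\})\times\R^2$, with $\tau^*_\rho\le\tau_\rho\le\tau^*_\rho+|\rho|$. Then
\begin{equation}\label{peano}
\Gamma_\rho(\tau_\rho(a'))\to a\quad\text{when }\rho\to0\text{ and }l(\rho)|a'-a|\to0.
\end{equation}
Finally, with $\nu:=\vartheta(|w|^2/|\rho|^{3/2})$, put
\[
\begin{array}{l}
H(\rho,\tau):=|\rho|\,\Gamma_\rho(\tau)+|\rho|^{1/2}\,\Gamma_\rho(-\tau),\\[3pt]
\Theta(\rho,w):=\nu\,\tau_\rho(w/|\rho|)-(1-\nu)\,\tau_\rho(w/|\rho|^{1/2}).
\end{array}
\]

\smallskip\noindent{\bf 4th step: the map $h$ and its differential.}
With $\rho=\rho(x)$, define
\[
h(x):=\tilde\psi(x)+H\big(\rho,\ \omega(x)\Theta(\rho,w)\big),
\]
where the last term is $0$ when $\rho=0$. This term has norm at most $(|\rho|+|\rho|^{1/2})l(\rho)$, and it vanishes on $F_0$. So $h$ is continuous, and it is smooth outside $B$. Since $(h,r)=\Phi(z)$ on $B$, (ii) holds.

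Consider a ray $x=\bar x+tv$, $t\to0+$, with $\bar x\in B$ above $\bar z$. Along it,
\[
w=tv_w,\qquad r-\varphi(\bar z)=tv_y-t^2|v_w|^2,\qquad{\rm dist}(z,Z)=O(t).
\]
By \eqref{flat}, $\tilde\psi(x)=\psi(\bar z)+o(t)$. To prove (i), we show that the last term of $h$ is $tv_w+o(t)$.
\begin{itemize}
\item Let $v_y\ne0$. By \eqref{flat}, $\rho=tv_y(1+O(t^{1/3}))$. For small $t$ we have $\omega=1$ and $\nu=1$, so the term is $|\rho|\Gamma_\rho(\tau_\rho(w/|\rho|))$. Since $w/|\rho|=v_w/|v_y|+O(t^{1/3})$, \eqref{peano} gives the result.
\item Let $v_y=0$ and $v_w\ne0$. By \eqref{flat}, $\rho=-t^2|v_w|^2(1+O(t^{2/3}))$. For small $t$ we have $\omega=1$ and $\nu=0$, so the term is $|\rho|^{1/2}\Gamma_\rho(\tau_\rho(w/|\rho|^{1/2}))$. Since $w/|\rho|^{1/2}=v_w/|v_w|+O(t^{2/3})$, \eqref{peano} applies again.
\item Let $v_y=0$ and $v_w=0$. By \eqref{flat}, $\rho=O(t^4)$, so the term is $o(t)$.
\end{itemize}

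\smallskip\noindent{\bf 5th step: the image of the complement of $B$.}
Fix the value of $r$, and let $x\notin B$ have this value.

If $x$ is transitional, then $h(x)=\tilde\psi(x)$. By \eqref{nest}, this point lies on one of countably many segments.

If $x$ is not transitional, each $\sigma_k(x)$ equals $0$ or $\vartheta(27^k(r-\varphi_k)/100)$. As $r$ is fixed, this leaves finitely many possibilities for each $k$. Only finitely many $\sigma_k(x)$ are nonzero. So $\tilde\Phi(x)$, and hence $\rho$, range over countable sets. Thus $h(x)$ lies in a countable union of points and of smooth curves $\tau\mapsto\tilde\psi+H(\rho,\tau)$.

Every section of $D$ at a fixed $r$ is therefore null in $\R^2$. The set $D$ is $\sigma$-compact, so it is null by Fubini's theorem. A $\sigma$-compact null set is meager.
\end{proof}

We can now prove Theorem \ref{thB}. In both problems we take $T=1$ and we maximize $z_3(1)$.

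For (i), take $U:=[-2,2]^{23}$ and
\[
\underline dz=u,\qquad\underline dy=2z_1u_1+2z_2u_2.
\]
Then $r$ is constant along trajectories. Consider the open set of the $(\xi_0,c)$ with $z(\xi_0)\in\,]0,1[^{23}$ and $(c,r(\xi_0))\in\,]0,1[^3$. Remove the pairs with $(c,r(\xi_0))\in D$, which form a meager null set. For the other pairs, the admissible end points are exactly the points of $B$ where $(h,r)=(c,r(\xi_0))$; each of them is reached by a constant control. They form a nonempty compact set, so solutions exist.

Suppose that a solution has a multiplier. By (TC), (AE) and Lemma \ref{wild}(i), $p$ is the constant vector $(\mu_1,\mu_2,\lambda_0,0,\dots,0)$. Some component $p_i$ is nonzero. By (MP), $u_i$ is constantly $2$ or constantly $-2$. This is impossible, since $z_i(0)$ and $z_i(1)$ lie in $[0,1]$.

For (ii), take $U:=[-2,2]^{24}$ and the constraint $(h,r)(x(1))=c$, with $c\in\,]0,1[^3\setminus D$. Again solutions exist and end in $B$. A multiplier would give the constant vector $p=(\mu_1,\mu_2,\lambda_0,0,\dots,0,\mu_3)\neq0$, and we conclude in the same way. \qed

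\section{Envelope theorem}
\subsection{Main result}
The space $E$ is an arbitrary Banach space. We do not assume that solutions exist for the neighboring data.

\begin{theorem}\label{thE}
Let $(x_0,u_0)$ be a solution of $(\mathcal B,\xi_0,c)$ which satisfies (T1). Assume one of the following conditions.
\begin{itemize}
\item[(i)] $V$ is G\^ateaux differentiable at $(\xi_0,c)$, (T2) holds, and there is no multiplier with $\lambda_0=0$.
\item[(ii)] $V$ is Hadamard differentiable at $(\xi_0,c)$, and no nontrivial nonnegative combination of the $D_Gg^\alpha(x_0(T))$, $\alpha\in I\setminus\{0\}$, vanishes.
\end{itemize}
Then $(x_0,u_0)$ has a multiplier with $\lambda_0=1$ such that
\[
D_GV[\xi_0,c]\cdot(\eta,\delta)=p(0)\eta-\mu\cdot\delta\qquad(\eta\in E,\ \delta\in\R^q).
\]
\end{theorem}

Condition (LI) of \cite{BY2}, written with G\^ateaux differentials, excludes $\lambda_0=0$; this follows from (TC) and from (MP) at $t=T$. Part (ii) does not need (T2). Consequently, if $\dim E<\infty$, $m=0$ and $V$ is locally Lipschitz, Rademacher's theorem rules out the failure almost everywhere of Theorem \ref{thB}.

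A parameter $\pi$ in a Banach space can be treated as a constant state variable, with (F), (T1) and (T2) imposed jointly in $(\xi,\pi)$. By (TC) and (AE), the corresponding component of $p(0)$ is
\[
\delta\pi\mapsto\sum_{\alpha=0}^m\lambda_\alpha D_{G,\pi}g^\alpha\,\delta\pi+\mu\cdot D_{G,\pi}h\,\delta\pi+\int_0^T\big(D_{G,\pi}f^0+p(t)D_{G,\pi}f\big)\delta\pi\,dt.
\]
This is the envelope formula of \cite[Theorem 3.1]{BY2}, with G\^ateaux differentials. The next example shows that it is not enough to differentiate $V$ with respect to $\pi$ alone, even when the solutions are smooth in $\pi$.

\begin{example}
Let $\underline dx=u\in\R$ and $x(0)=0$. Maximize $-\int_0^1u^2dt+g^0(x(1),\pi)$ subject to $x(1)-\pi^2=0$, where $g^0(0,0):=0$ and
\[
g^0(x,\pi):=\pi\,\frac{(x^2+\pi^2)^3}{(x-\pi^2)^2+(x^2+\pi^2)^3}.
\]
The function $g^0$ is continuous and everywhere G\^ateaux differentiable, with $D_Gg^0(0,0)=0$. The solution is $u=\pi^2$, and the value is $\pi-\pi^4$. At $\pi=0$, the only multiplier with $\lambda_0=1$ has $p=0$ and $\mu=0$. The envelope formula gives $0$, whereas the derivative of the value is $1$.
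\end{example}

\subsection{Proof of Theorem \ref{thE}}
Put $\theta:=(\xi_0,c)$ and $\Lambda=(\Lambda_1,\Lambda_2):=D_GV[\theta]\in E^*\times\R^q$.

Assume (i). The pairs $(\lambda,\mu)$ of the multipliers with $\lambda_0=1$ form a closed convex set. It is bounded, since otherwise a normalized limit would give a multiplier with $\lambda_0=0$. So the corresponding pairs $(p(0),-\mu)$ form a compact convex set, possibly empty.

Suppose that $\Lambda$ is not in this set. By weak$^*$ separation, there are $(\eta,\delta)$ and $d>\Lambda(\eta,\delta)$ which satisfy \eqref{dual}. Every $d$-direction $\theta'$ satisfies $\Lambda\theta'\ge d$. Proposition \ref{main} with $X=E$ then gives $\Lambda(\eta,\delta)\ge d$, a contradiction.

Assume (ii). We claim that no $(\eta,\hat k)\in E\times\hat K$ satisfies
\[
L^0\hat v-\Lambda(\eta,Mv)>0,\qquad L^\alpha\hat v>0\quad(\alpha\in I\setminus\{0\}).
\]
Suppose the contrary. By Lemma \ref{baire}(i) and Baire's theorem, we can move $\eta$ slightly so that $v\in\bigcap_jW_{1/j}$. Consider the process of Lemma \ref{var} which starts at $\xi_0+s\eta$ and corresponds to the variation $s\hat k$. For small $s$, it is admissible for the data
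\[
(\xi_0+s\eta,\ h(x(T)))=\theta+s\big((\eta,Mv)+o(1)\big),
\]
and its criterion is $V[\theta]+sL^0\hat v+o(s)$. The Hadamard differentiability of $V$ gives $L^0\hat v\le\Lambda(\eta,Mv)$. This contradiction proves the claim.

By separation in $\R^I$, there is a nonzero $\lambda\in\R^I_+$ such that
\[
\sum_{\alpha\in I}\lambda_\alpha L^\alpha\hat v-\lambda_0\Lambda(\eta,Mv)\le0\qquad\text{on }E\times\hat K.
\]
Put $\lambda_\alpha:=0$ for $\alpha\notin I$ and $\mu:=-\lambda_0\Lambda_2$, and define $p$ by (TC) and (AE). The inequality becomes
\[
\hat p(T)\hat k+(p(0)-\lambda_0\Lambda_1)\eta\le0.
\]
So $(\lambda,\mu,p)$ is a multiplier, and $p(0)=\lambda_0\Lambda_1$. If $\lambda_0=0$, then $\mu=0$ and $p(0)=0$. Hence $p(T)=0$, and (TC) contradicts the assumption on the $D_Gg^\alpha$. We conclude by dividing by $\lambda_0$. \qed

\end{document}
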